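\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\dd{\mathrm{d}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cZ{\mathcal{Z}}
\def\p{\mathsf{p}}
\def\q{\mathsf{q}}
\def\algo{\texttt{MCGdiff}}

\title{Sequential Monte Carlo with particles proportional to steps,\\ and the Jacobian bias of guided diffusion on manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential Monte Carlo (SMC) samplers for inverse problems with diffusion priors are consistent when the number $N$ of particles grows and the number $n$ of steps is fixed. In practice $N$ and $n$ are comparable. We find the limit law of the \algo\ sampler of Cardoso et al.\ when $n/N\to s<\infty$. We assume noiseless linear observations, a prior on a fixed smooth compact manifold, a geometric grid of noise levels whose floor tends to zero, a sufficiently accurate diffusion model, and multinomial resampling at every step. On the set of exact solutions, the posterior is the prior density \emph{divided} by the coarea Jacobian $J$ of the measurement, assumed positive almost everywhere. The limit law of the sampler is within $3e^{-s}$, in total variation, of the prior density \emph{multiplied} by $J$. It equals the posterior if and only if $s=0$ or $J$ is constant on that set. This follows from a limit theorem for general SMC samplers that do not forget their past, under averaging and integrability conditions on one trajectory of the target. The particle cloud converges to a time-changed Fleming--Viot process. Each mode takes over this process with probability proportional to its target mass divided by its variance rate.
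\end{abstract}

\section{Introduction}

We consider the recovery of $x\in\R^d$ from $y=Ax\in\R^{d_y}$ when the prior on $x$ is given by a denoising diffusion model. A posterior sampler is useful for uncertainty quantification only if it gives the right weights to the competing reconstructions. Guidance heuristics offer no such guarantee. This is the reason for using SMC samplers such as \algo\ \cite{cardoso}, which converge to the posterior of the generative model as $N\to\infty$.

That guarantee holds for a fixed number $n$ of steps. The bias bound of \cite{cardoso} has leading term $\mathsf C/(N-1)$, where $\mathsf C$ is a sum of $n$ terms, each at least one. It is informative only when $N\gg n$. The super-resolution and deblurring experiments of the same paper pool independent runs with $N=64$ and $n=100$. Moreover, when the prior lives on a manifold, $n$ has to grow for the generative model to resolve it. We therefore ask which distribution is sampled when $N$ and $n$ grow together.

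The standard long-time theory of particle filters does not answer this question, because it rests on forgetting. A backward diffusion chooses a location on the manifold early and keeps it. During the remaining steps all locations compatible with $y$ reproduce at the same mean rate, but with different variances. We show that the particle system selects against variance, and that for \algo\ this variance is an explicit geometric quantity.

\subsection*{Contributions}
\begin{itemize}
\item We prove a limit theorem for SMC with multinomial resampling when $n/N\to s<\infty$ (Theorem~\ref{thm:general}). Its assumptions, (A1)--(A4), concern a single trajectory of the target. They allow unbounded weights and modes that never communicate.
\item We deduce the limit law of \algo\ for noiseless observations of a manifold prior in fixed dimension, under (M1)--(M2) (Theorem~\ref{thm:main}). These assumptions cover Gaussian backward kernels and accurate learned denoisers. The variance rate is exactly $J^{-2}$.
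\item In this setting, \algo\ is consistent when $n/N\to0$. For every $s>0$ it is inconsistent unless $J$ is constant on the solution set. As $s$ grows, the factor $1/J$ in the posterior is replaced by $J$ exponentially fast (Corollary~\ref{cor:main}).
\end{itemize}

\paragraph{Background and notations.}
Let $X\sim\mu$ be the signal and $B$ an independent Brownian motion. The noise levels are
\[
t_k=t_0e^{-k\Lambda/n},\quad k\in[0:n],\qquad \tau:=t_n .
\]
We write $\q_{0:n}$ for the density of $(X_k)_{k\le n}$, where $X_k=X+B_{t_k}$. Indices increase in the direction of generation, which is opposite to the convention of \cite{cardoso}. The variance-preserving process used there reduces to ours by a deterministic rescaling of each state. A generative model is a Markov chain with positive density $\p_{0:n}=\p_0(x_0)\prod_{k<n}p_k(x_{k+1}|x_k)$. Its output is $x_n$.

We write $\varphi_t$ for the density of $\cN(0,tI)$ in any dimension, $\mathcal H^l$ for Hausdorff measure, and $\|\cdot\|_{\rm TV}$ for the supremum over events. The \emph{neutral Fleming--Viot process} on a compact metric space is the continuous probability-valued process $(F_a)_{a\ge0}$ such that, for every continuous $f$, $F_a(f)$ is a martingale with bracket $\int_0^a\{F_b(f^2)-F_b(f)^2\}\dd b$. Its law is determined by $F_0$, and its moments are given by duality with Kingman's coalescent \cite[Section 10.4]{ek}.

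\paragraph{Related works.}
SMC samplers for diffusion priors were introduced in \cite{trippe,wu,cardoso}. Non-asymptotic upper bounds that combine particle and model errors are proved in \cite{strasman}. The closest negative result is \cite{zhu}, which gives a Brownian example where multinomial SMC has bias of order $n/N$ for $2\le n\le N$. We identify the limit law itself, for every finite ratio and a general class of models. The hardness theorem of \cite{gupta} concerns cryptographic priors in growing dimension. The effect studied here already occurs for two circles in the plane.

For $N$ proportional to $n$, a lognormal limit for the normalizing constant is proved in \cite{bdd} under uniform stability assumptions. Genealogies on this time scale are studied in \cite{koskela}, and the instability of multinomial resampling on fine grids in \cite{chopin}. Theorem~\ref{thm:general} gives a lognormal limit when the variance rate is constant. Its main content is the case where it is not.

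Selection against offspring variance, together with the corresponding two-type diffusion, is due to Gillespie \cite{gillespie} in population genetics. Our proof uses the usual martingale decomposition of SMC \cite{delmoral} and a second-moment recursion of the kind found in \cite{cerou,alv,cardoso}. The role of the coarea formula in conditioning is explained in \cite{dhs}.

\section{The limit law of \algo}

We treat \algo\ first and general SMC samplers in Section~\ref{sec:general}. We assume $AA^T=I$, which is inpainting in a suitable orthonormal basis. A noiseless problem with $A$ of full row rank is brought to this form by the singular value decomposition, as in \cite{cardoso}. This only multiplies the Jacobian defined below by a constant.

\paragraph{The algorithm.}
Fix $c\ge1$ and define the potentials
\[
g_k(x)=\varphi_{c(t_k-\tau)}(y-Ax)\quad(k<n),\qquad g_n(x)=\delta_y(Ax).
\]
The choice $c=1$, which is the forward kernel started at the observation, gives the noiseless algorithm of \cite{cardoso}. Start with $N$ independent particles from the density proportional to $g_0\p_0$. At step $k$, each new particle independently chooses a parent $x$ with probability proportional to
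\[
\omega_k(x)=g_k(x)^{-1}\textstyle\int g_{k+1}(x')p_k(x'|x)\,\dd x'
\]
and is then drawn from the law proportional to $g_{k+1}(\cdot)\,p_k(\cdot|x)$. Let $\phi^N_y$ be the empirical measure of the final particles. Then $\Phi_y^N=\E\phi_y^N$ is the law of one output, and also the law obtained by pooling independent runs.

\paragraph{Assumptions.}
\begin{itemize}
\item[\bf(M1)] The prior is $\mu=\rho\,\mathcal H^m$ on a smooth compact $m$-dimensional submanifold $\cM\subset\R^d$ without boundary, and $\rho$ is continuous and positive. With $P_x$ the orthogonal projector on the tangent space at $x$, set
\[
\Gamma(x)=AP_xA^T,\qquad J(x)=\det\Gamma(x)^{1/2}\le1 .
\]
We require $J>0$ $\mu$-almost everywhere. Neither $\mu$ nor $A$ depends on $N$.
\item[\bf(M2)] As $N\to\infty$, we have $\Lambda\to\infty$, $n\ge\Lambda$, $1\le t_0\le\Lambda^{O(1)}$ and $\Lambda\,\|\p_{0:n}-\q_{0:n}\|_{\rm TV}\to0$.
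\end{itemize}

Call $y$ \emph{regular} if the fibre $\cM_y=\{x\in\cM:Ax=y\}$ is nonempty and $J>0$ on it. By the coarea formula $AX$ has a density $\bar p$, so by Sard's theorem it is almost surely regular. Near a regular $y$, $\bar p$ is continuous and positive. The posterior is
\begin{equation}\label{eq:posterior}
\pi^y(\dd x)\propto\frac{\rho(x)}{J(x)}\,\mathcal H^{m-d_y}(\dd x)\quad\text{on }\cM_y .
\end{equation}

The accuracy condition in (M2) is trivial when the backward process reverses the forward one. It can also be met by the usual Gaussian kernels. Take $\p_0=\varphi_{t_0}$ and
\[
p_k(\cdot|x)=\cN\big(\lambda x+(1-\lambda)\hat x_k(x),\,(1-\lambda)t_{k+1}I\big),\qquad\lambda=t_{k+1}/t_k,
\]
where $\E|\hat x_k(X_k)-\E[X|X_k]|^2\le\varepsilon^2t_k$. Put $\mathsf e_k=\E|X-\E[X|X_k]|^2\le d\,t_k$. The standard Girsanov argument (see \cite{benton}) and a summation by parts give
\[
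\mathsf{KL}(\q_{0:n}\|\p_{0:n})\le\frac{\E|X|^2}{2t_0}+\frac12\sum_{k<n}\Big(\frac1{t_{k+1}}-\frac1{t_k}\Big)(\mathsf e_k-\mathsf e_{k+1}+\varepsilon^2t_k)
\le\frac{\E|X|^2}{2t_0}+\frac{d\Lambda(1+\Lambda)}n+\Lambda\varepsilon^2 .
\]
So (M2) holds if $t_0=\Lambda^3$, $n\gg\Lambda^4$ and $\varepsilon\ll\Lambda^{-3/2}$. Here $\Lambda$ is the logarithm of the range of noise levels, and it may grow arbitrarily slowly with $N$.

\paragraph{The limit.}
Let $\pi$ be a probability measure on a compact metric space and $v$ a positive continuous function. Start the neutral Fleming--Viot process at
\[
F_0=\pi_\infty,\qquad \pi_\infty(\dd x):=\frac{\pi(\dd x)/v(x)}{\pi(1/v)} .
\]
For $s\ge0$, define a time $T_s$ and a random probability measure $\Pi_s=\Pi_s[\pi,v]$ by
\begin{equation}\label{eq:Pi}
\int_0^{T_s}\frac{\dd a}{F_a(v)}=s,\qquad \Pi_s(\dd x)=\frac{v(x)F_{T_s}(\dd x)}{F_{T_s}(v)} .
\end{equation}
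Note that $\Pi_0=\pi$. This is a measure-valued form of Gillespie's diffusion.

\begin{theorem}\label{thm:main}
Assume (M1), (M2) and $n/N\to s\in[0,\infty)$. Set
\begin{equation}\label{eq:vc}
v_c=\frac{c^{d_y}}{\sqrt{\det\Gamma\,\det(\Gamma+2(c-1)I)}},\qquad\text{so that}\quad v_1=J^{-2}.
\end{equation}
Every subsequence has a further subsequence along which, for almost every $y\sim\bar p$, $\phi_y^N$ converges in law to $\Pi_s[\pi^y,v_c]$ for the weak topology. In particular, for bounded continuous $f$,
\[
\Phi^N_y(f)\to\Phi_{y,s}(f):=\E\,\Pi_s[\pi^y,v_c](f)\quad\text{in probability over }y\sim\bar p .
\]
If $\p_{0:n}=\q_{0:n}$, the whole sequence converges for every regular $y$.
\end{theorem}

\begin{proposition}\label{prop:limit}
Let $v_-$ be the minimum of $v$ on the support of $\pi$. Then $\Pi_s$ is a Dirac mass with probability at least $1-3e^{-sv_-}$, and $\|\E\Pi_s-\pi_\infty\|_{\rm TV}\le3e^{-sv_-}$. Moreover, $\E\Pi_s=\pi$ if and only if $s=0$ or $v$ is constant on the support of $\pi$.
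\end{proposition}

The proofs are in Appendices~\ref{app:main} and~\ref{app:limit}. For $c=1$ we have $v_1\ge1$ and $\pi^y/v_1\propto\rho J$, which gives the following.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, let $c=1$ and let $y$ be regular. The limit law $\Phi_{y,s}$ equals the posterior \eqref{eq:posterior} if and only if $s=0$ or $J$ is constant on $\cM_y$. In all cases,
\[
\|\Phi_{y,s}-\pi^y_\infty\|_{\rm TV}\le3e^{-s},\qquad \pi^y_\infty(\dd x)\propto\rho(x)\,J(x)\,\mathcal H^{m-d_y}(\dd x)\quad\text{on }\cM_y .
\]
\end{corollary}

The outputs lie on the manifold and match the observation in the limit. Only their frequencies are wrong, so inspecting individual samples does not reveal the error. Widening the potentials does not remove it in general. For $d_y=1$, $v_c$ is strictly decreasing in $J$ for every $c\ge1$, and the same criterion for consistency applies.

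\subsection{Extension to general SMC samplers}\label{sec:general}

For each $N$, consider finite measures on paths with values in Polish spaces,
\[
\gamma_{k+1}(\dd x_{0:k+1})=\gamma_k(\dd x_{0:k})\,\omega_k(x_{0:k})\,\mathsf M_k(\dd x_{k+1}|x_{0:k}),\qquad \omega_k>0,\quad k<n .
\]
Particles are paths, and $\phi_k^N$ is their empirical measure at step $k$. They start independently from $\gamma_0/\gamma_0(1)$. At each step they are resampled multinomially with weights $\omega_k$ and extended with $\mathsf M_k$. The usual estimate of $\gamma_k(1)$ is $Z_k=\gamma_0(1)\prod_{j<k}\phi^N_j(\omega_j)$. Multiplying each $\gamma_k$ by a constant does not change the particles.

Let $\nu$ be a probability measure equivalent to $\gamma_n$. Write $\nu_{0:k}$ for its marginals and $\nu_kf=\nu[f|x_{0:k}]$. Choose positive functions $h_k,D_k$ of $x_{0:k}$ with
\begin{equation}\label{eq:hD}
\frac{\dd\gamma_k}{\dd\nu_{0:k}}=\frac{D_k}{h_k},\qquad\nu(1/h_k)=1,\qquad h_n=1 .
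\end{equation}
In the basic case, $\gamma_k(1)=1$, $\nu=\gamma_n$ and $D_k=1$. Then $h_k$ is the density of the final target with respect to the $k$-th intermediate one, and $\sum_{k<n}\nu(h_k)$ is the constant $\mathsf C$ of \cite{cardoso}. The factors $D_k$ allow for model error. Put
\[
\bar h_j=h_j\max_{j\le k\le n}\nu_j(1/h_k)\ \ge\max(1,h_j),\qquad\delta_k=\nu(|D_k-1|/h_k).
\]

Finally, let $\theta$ be a function of the path, called its label, with values in a fixed compact metric space $\Theta$. Let $v$ be a fixed positive continuous function on $\Theta$. In the following assumptions, random variables converge in $\nu$-probability as $N\to\infty$.
\begin{itemize}
\item[\bf(A1)] The law of $\theta$ converges weakly to $\pi$. For all $f\in C(\Theta)$ and $r\in(0,1]$,
\[
\nu_{\lfloor rn\rfloor}f(\theta)-f(\theta)\to0,\qquad \frac1n\sum_{k\le rn}h_k-r\,v(\theta)\to0 .
\]
\item[\bf(A2)] There are $p>1$ and $C_0<\infty$ such that $\nu\big(n^{-1}\sum_k\bar h_k^p>C_0\big)\to0$.
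\item[\bf(A3)] For all $0<r'<r<1$, the variables $1/h_{\lfloor rn\rfloor}$ are uniformly integrable and $\nu_{\lfloor r'n\rfloor}(1/h_{\lfloor rn\rfloor})\to1$.
\item[\bf(A4)] $\max_k|D_k-1|\to0$, $\delta_n\to0$ and $(\max_k\bar h_k)\,n^{-1}\sum_k\delta_k\to0$.
\end{itemize}
Assumption (A1) says that the label is decided early and determines the variance rate $v$. By (A3), each intermediate target agrees with the final one on the distant past. Assumption (A4) is void in the basic case.

\begin{theorem}\label{thm:general}
Assume (A1)--(A4), $n\to\infty$ and $n/N\to s\in[0,\infty)$. Then $\phi_n^N\circ\theta^{-1}$ converges in law to $\Pi_s[\pi,v]$. If $v$ is constant, $\log Z_n$ converges in law to $\cN(-s(v-1)/2,\,s(v-1))$.
\end{theorem}

The proof is in Appendix~\ref{app:general}. Its main step controls the cloud over $n$ steps without any stability estimate, by transferring bounds from one trajectory under $\nu$.

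\section{Examples}

The numbers below are closed-form consequences of Corollary~\ref{cor:main}. They are stated at a given regular $y$ for $\p_{0:n}=\q_{0:n}$ and $c=1$.

\paragraph{Two circles.}
Let $\mu$ be uniform on the union of the unit circles centred at $(0,0)$ and $(3/\sqrt{10},3)$. We observe that the first coordinate is $0$. On the fibre, $J=1$ for the first circle and $J=1/\sqrt{10}$ for the second. The posterior probability of the second circle is $\sqrt{10}/(1+\sqrt{10})\approx0.76$. Under $\pi_\infty^y$ it is $1/(1+\sqrt{10})\approx0.24$, so the two probabilities are exchanged. For $n/N\to5$, the limiting frequency of the second circle is already below $0.27$.

\paragraph{Products.}
For a fixed number $l$ of independent copies of this problem, $\pi^y$ and $\pi_\infty^y$ are both product measures. Their Hellinger affinity is less than $0.86^l$. Hence
\[
\|\Phi_{y,s}-\pi^y\|_{\rm TV}\ge1-0.86^l-3e^{-s}.
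\]

\paragraph{Finitely many reconstructions.}
If $m=d_y$, the manifold near the fibre is a union of graphs of functions $f_i$ of the observed coordinates. On the $i$-th graph, $v_1=\det(I+\nabla f_i^T\nabla f_i)$. The law $\pi_\infty^y$ divides the posterior weight of each reconstruction by this number. It favours the reconstructions that are least sensitive to the data.

\section{Conclusion}

Under (A1)--(A4), an SMC sampler whose number of particles is proportional to its number of steps drifts from its target towards the target divided by the variance rate. For \algo\ on a manifold this reverses the coarea correction, and pooling more independent runs with equal weights does not help. Our results are asymptotic and give no rate. They do not cover other resampling schemes, growing dimension, or general sequences with $n/N\to\infty$.

\begin{thebibliography}{99}\small
\bibitem{alv} C. Andrieu, A. Lee, M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli} 24, 2018.
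\bibitem{benton} J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.
\bibitem{bdd} J. B\'erard, P. Del Moral, A. Doucet. A lognormal central limit theorem for particle approximations of normalizing constants. \emph{Electron. J. Probab.} 19, 2014.
\bibitem{cardoso} G. Cardoso, Y. Janati El Idrissi, S. Le Corff, E. Moulines. Monte Carlo guided diffusion for Bayesian linear inverse problems. arXiv:2308.07983, 2023.
\bibitem{cerou} F. C\'erou, P. Del Moral, A. Guyader. A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 47, 2011.
\bibitem{chopin} N. Chopin, S. S. Singh, T. Soto, M. Vihola. On resampling schemes for particle filters with weakly informative observations. \emph{Ann. Statist.} 50, 2022.
\bibitem{delmoral} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
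\bibitem{dhs} P. Diaconis, S. Holmes, M. Shahshahani. Sampling from a manifold. \emph{IMS Collections} 10, 2013.
\bibitem{ek} S. N. Ethier, T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{gillespie} J. H. Gillespie. Natural selection for within-generation variance in offspring number. \emph{Genetics} 76, 1974.
\bibitem{gupta} S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.
\bibitem{js} J. Jacod, A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.
\bibitem{kingman} J. F. C. Kingman. On the genealogy of large populations. \emph{J. Appl. Probab.} 19A, 1982.
\bibitem{koskela} J. Koskela, P. A. Jenkins, A. M. Johansen, D. Span\`o. Asymptotic genealogies of interacting particle systems with an application to sequential Monte Carlo. \emph{Ann. Statist.} 48, 2020.
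\bibitem{strasman} S. Strasman, G. Victorino Cardoso, S. Le Corff, V. Lemaire, A. Ocello. Theoretical guarantees for SMC-guided diffusion sampling. arXiv:2607.04780, 2026.
\bibitem{trippe} B. L. Trippe et al. Diffusion probabilistic modeling of protein backbones in 3D for the motif-scaffolding problem. \emph{ICLR}, 2023.
\bibitem{wu} L. Wu, B. L. Trippe, C. A. Naesseth, D. M. Blei, J. P. Cunningham. Practical and asymptotically exact conditional sampling in diffusion models. \emph{NeurIPS}, 2023.
\bibitem{zhu} Y. Zhu, C. Wang, M. Chen, Y. Lu. Stein guidance without gradients: discretization uniform diffusion inference time scaling beyond particle SMC. arXiv:2611.28654, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\subsubsection*{Preliminary definitions.}
Let $(\mathcal F_k)$ be the filtration of the particle system, with $\mathcal F_{-1}$ trivial. Note that $Z_k$ is $\mathcal F_{k-1}$-measurable. Set $\tilde h_k=h_k/D_k$ and define random measures on full paths by
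\[
W_k(f)=Z_k\,\phi_k^N(\tilde h_k\,\nu_kf),\qquad W_{-1}=\nu .
\]
The law of each particle is absolutely continuous with respect to $\gamma_k$, so the choice of versions does not matter. We identify $f\in C(\Theta)$ with $f(\theta)$.

Given $\mathcal F_{k-1}$, the particles of step $k$ are independent with a common law $\eta_k$. For a function $\psi\ge0$ of $x_{0:k}$, \eqref{eq:hD} gives $\omega_{k-1}\mathsf M_{k-1}(\tilde h_k\psi)=\tilde h_{k-1}\nu_{k-1}\psi$. Therefore $Z_k\eta_k(\tilde h_k\psi)=W_{k-1}(\psi)$, and this also holds for $k=0$. It follows that $W_k(f)$ is a martingale with mean $\nu(f)$ and that, for $f,g\ge0$,
\begin{align}
Z_k&=W_{k-1}(D_k/h_k),\label{eq:Z}\\
\E[W_k(f)W_k(g)|\mathcal F_{k-1}]&=\Big(1-\frac1N\Big)W_{k-1}(f)W_{k-1}(g)+\frac{Z_k}N\,W_{k-1}(\tilde h_k\,g\,\nu_kf).\label{eq:second}
\end{align}

The theorem rests on the following lemma, which is proved afterwards.

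\begin{lemma}\label{lem:mart}
For each $f\in C(\Theta)$ there are martingales $(\hat S_k)_{-1\le k\le n}$ with $\hat S_{-1}=\nu(f)$ and $\sum_k\E|\hat S_k-\hat S_{k-1}|^4\to0$ such that, in probability, $\max_k|W_k(f)-\hat S_k|\to0$ and
\begin{equation}\label{eq:bracket}
\max_l\Big|\langle\hat S\rangle_l-\frac1N\sum_{k=0}^l\big\{W_{k-1}(1)W_{k-1}(vf^2)-W_{k-1}(f)^2\big\}\Big|\to0 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Doob's inequality, $\max_kW_k(1)$ is tight. So the brackets in \eqref{eq:bracket}, in the time $r=l/n$, are tight with continuous limits. The martingales are then tight \cite[Theorem VI.4.13]{js}. The fourth-moment bound shows that their largest jump tends to zero in $L^4$, and that $[\hat S]-\langle\hat S\rangle\to0$ uniformly. Their limits are thus continuous local martingales whose brackets are the limits of the brackets \cite[Sections VI.6 and IX.1]{js}.

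Since $\Theta$ is compact, the measure-valued processes $W_{\lfloor rn\rfloor}\circ\theta^{-1}$ are tight. Any limit $(\mathsf W_r)_{r\in[0,1]}$ is continuous and starts at $\pi$. Each $\mathsf W(f)$ is a local martingale, and by polarization
\[
\dd\langle\mathsf W(f),\mathsf W(g)\rangle=s\,\{\mathsf W(1)\mathsf W(vfg)-\mathsf W(f)\mathsf W(g)\}\,\dd r .
\]
In particular $\dd\langle\mathsf W(1)\rangle\le s(\max v)\mathsf W(1)^2\dd r$, so $\mathsf W(1)$ never vanishes. If $v$ is constant, it is a geometric Brownian motion with variance rate $s(v-1)$.

Set $V(f)=\mathsf W(f/v)$ and $G=V/V(1)$, so that $G_0=\pi_\infty$. We have
\[
\dd\langle V(f),V(g)\rangle=s\{\mathsf W(1)V(fg)-V(f)V(g)\}\dd r .
\]
Hence $\dd\langle V(f),V(1)\rangle=G(f)\,\dd\langle V(1)\rangle$, and the drift in It\^o's formula for $V(f)/V(1)$ vanishes. So $G(f)$ is a bounded martingale. Since $\mathsf W(1)/V(1)=G(v)$,
\[
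\dd\langle G(f)\rangle=s\,G(v)\{G(f^2)-G(f)^2\}\,\dd r .
\]
If $s=0$, $G$ is constant. Otherwise, in the clock $s\int_0^rG_{r'}(v)\dd r'$, it solves the neutral Fleming--Viot martingale problem up to a bounded stopping time. Continue it after that time as a Fleming--Viot process, and call the result $F$. By \eqref{eq:Pi} the stopping time is $T_s$. Thus $\mathsf W_1/\mathsf W_1(1)=vG_1/G_1(v)$ has the law of $\Pi_s$.

Finally, $Z_n\phi_n^N(f)=W_n(D_nf)$ and $\E|W_n(D_nf)-W_n(f)|\le\delta_n\sup|f|\to0$. Both claims follow.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:mart}}
Fix $K,R>1$ and $\epsilon\in(0,1)$. Constants $C$ do not depend on $K,R,\epsilon,N$. Terms $o(1)$ vanish as $N\to\infty$ with $K,R,\epsilon$ fixed. Let
\[
I_k=\1\{\max_{j<k}W_j(1)\le K\}.
\]
This sequence is predictable and nonincreasing, and $\mathbb P(I_n=0)\le1/K$.

\emph{Step 1: transfer from one trajectory.}
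For $\zeta$ equal to $Z_k$, $W_{k-1}(1/h_k)$ and $W_{k-1}(|D_k-1|/h_k)$, let $z_k$, $z_k'$ and $z_k''$ be the respective densities, with respect to $\nu$, of the finite measure
\[
g\mapsto\E[I_k\,\zeta\,W_{k-1}(g)].
\]
They are functions of $x_{0:k-1}$. By \eqref{eq:Z}, $z_k\le z_k'+z_k''$, and clearly $\nu(z_k'')\le K\delta_k$. Iterating \eqref{eq:second} and using $I_k\le I_{k-1}$ gives, for $f,g\ge0$,
\[
\E[I_kW_{k-1}(f)W_{k-1}(g)]\le\nu(f)\nu(g)+\frac1N\sum_{j<k}\nu(z_j\tilde h_j\,g\,\nu_jf).
\]
Taking $f=1/h_k$ and letting $g$ vary, we get
\begin{equation}\label{eq:volterra}
z_k'\le1+\frac1N\sum_{j<k}(z_j'+z_j'')\,\bar h_j/D_j\qquad\nu\text{-a.s.}
\end{equation}

By (A4) and Markov's inequality, $n^{-1}\sum_jz''_j\bar h_j\to0$ in $\nu$-probability. Let $\kappa_k$ be the indicator of the set of paths with
\[
\frac1n\sum_{j\le k}\bar h_j^p\le C_0,\qquad\max_{j\le k}|D_j-1|\le\varepsilon_N,\qquad\frac1n\sum_{j\le k}z_j''\bar h_j\le\varepsilon_N,
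\]
and let $\kappa_{-1}=1$. Here $\varepsilon_N\le1/2$ tends to zero so slowly that $\nu(\kappa_n=0)\to0$. The sequence $\kappa_k$ is nonincreasing, and $\kappa_k$ depends only on $x_{0:k}$. On $\{\kappa_k=1\}$, \eqref{eq:volterra} and Gronwall's lemma give $z_k'\le C$. So for any path functions $0\le a_k\le1$,
\begin{equation}\label{eq:transfer}
\frac1N\sum_k\E\big[I_kZ_kW_{k-1}(\kappa_k\tilde h_ka_k)\big]\le C\,\nu\Big(\frac1n\sum_k\kappa_kh_ka_k\Big)+C\varepsilon_N .
\end{equation}
If $a_k=\1\{h_k>R\}$, the first term on the right is at most $CR^{1-p}$. If $a_k$ vanishes outside a set of at most $2\epsilon n$ indices, it is at most $C\epsilon^{1-1/p}$ by H\"older's inequality.

\emph{Step 2: short time intervals.}
Let $\psi$ be any path function with $|\psi|\le1$. Define a martingale by $S_{-1}=\nu(\psi)$ and $S_k-S_{k-1}=W_k(\kappa_k\psi)-W_{k-1}(\kappa_k\psi)$. A summation by parts gives
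\begin{equation}\label{eq:kill}
|W_k(\psi)-S_k|\le W_k(1-\kappa_n)+\sum_{j=0}^nW_{j-1}(\kappa_{j-1}-\kappa_j).
\end{equation}
Both terms on the right have mean $\nu(\kappa_n=0)$, and the first is a nonnegative martingale. The maximum over $k$ of the left side therefore tends to zero in probability. The conditional variance of $S_k-S_{k-1}$ is at most $N^{-1}Z_kW_{k-1}(\kappa_k\tilde h_k)$. With \eqref{eq:transfer} and \eqref{eq:kill}, this gives
\begin{equation}\label{eq:short}
\E\big[I_k|W_k(\psi)-W_j(\psi)|\big]\le C\epsilon^\beta+o(1),\qquad\beta=\tfrac12(1-1/p),
\end{equation}
uniformly in $\psi$ and in $-1\le j\le k\le j+2\epsilon n$.

\emph{Step 3: the normalizing constant.}
We claim that
\begin{equation}\label{eq:ZW}
\frac1n\sum_k\E\big[I_k|Z_k-W_{k-1}(1)|\big]\to0 .
\end{equation}
By \eqref{eq:Z}, the $k$-th term is at most $\delta_k+\E[I_k|W_{k-1}(\chi_k)|]$, where $\chi_k=1/h_k-1$. The average of the $\delta_k$ tends to zero by (A4). The other term is at most $2$, so by dominated convergence it suffices to treat $k=\lfloor rn\rfloor$ for a fixed $r\in(0,1)$. Let $j=\lfloor r'n\rfloor$ with $0<r'<r$. Truncating $\chi_k$ at a level $b$ and applying \eqref{eq:short},
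\[
\E[I_k|W_{k-1}(\chi_k)|]\le\nu|\nu_j\chi_k|+Cb(r-r')^\beta+2\nu\big(|\chi_k|\1\{|\chi_k|>b\}\big)+o(1).
\]
Let $N\to\infty$, then $r'\uparrow r$, then $b\to\infty$. The right side vanishes by (A3), which proves \eqref{eq:ZW}. If $I_k=1$ and $Z_k>2K$, then $Z_k\le2|Z_k-W_{k-1}(1)|$. Hence also
\begin{equation}\label{eq:Zbig}
\frac1n\sum_k\E\big[I_kZ_k\1\{Z_k>2K\}\big]\to0 .
\end{equation}

\emph{Step 4: the martingale.}
Assume $|f|\le1$ and put $f_k=\kappa_k\1\{h_k\le R\}f$. Define $\hat S_{-1}=\nu(f)$ and
\[
\hat S_k-\hat S_{k-1}=I_k\1\{Z_k\le2K\}\{W_k(f_k)-W_{k-1}(f_k)\}.
\]
Given $\mathcal F_{k-1}$, this is the centred average of $N$ independent variables bounded by $4KR$. The sum of the fourth moments is thus at most $C(KR)^4n/N^2\to0$.

Let $S$ be the martingale of Step 2 for $\psi=f$. The martingale with increments $I_k(S_k-S_{k-1})-(\hat S_k-\hat S_{k-1})$ has total variance at most
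\[
\frac1N\sum_k\E\Big[I_kZ_k\big\{W_{k-1}(\kappa_k\tilde h_k\1\{h_k>R\})+2KR\,\1\{Z_k>2K\}\big\}\Big]\le CR^{1-p}+o(1),
\]
by \eqref{eq:transfer} and \eqref{eq:Zbig}. By Doob's inequality and Step 2, for each $b>0$,
\begin{equation}\label{eq:close}
\mathbb P\big(\max_k|W_k(f)-\hat S_k|>b\big)\le K^{-1}+Cb^{-2}R^{1-p}+o(1).
\end{equation}

\emph{Step 5: its bracket.}
We work on $\{I_n=1\}$. The cost of an approximation is the $L^1$ norm, on this event, of its maximal error over $l$. With $h_k^R=h_k\1\{h_k\le R\}$,
\[
\langle\hat S\rangle_l=\frac1N\sum_{k\le l}\1\{Z_k\le2K\}\Big\{Z_kW_{k-1}\big(h_k^R\,\kappa_kD_k^{-1}(\nu_kf)^2\big)-W_{k-1}(f_k)^2\Big\}.
\]
By \eqref{eq:ZW} and \eqref{eq:Zbig}, removing the indicator and replacing $Z_k$ by $W_{k-1}(1)$ costs $o(1)$. We next use $W_{k-1}(1)\le K$ and $\E W_{k-1}=\nu$. Replacing $\kappa_kD_k^{-1}(\nu_kf)^2$ by $f^2$ costs $o(1)$, by the first limit in (A1). Replacing $f_k$ by $f$ costs $CKR^{-p}+o(1)$. What remains of the difference in \eqref{eq:bracket} is
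\[
\frac1N\sum_{k\le l}W_{k-1}(1)\,W_{k-1}\big((h_k^R-v)f^2\big).
\]

Cut $[0:n]$ into blocks at the multiples of $\epsilon n$. Discarding the last incomplete block before $l$ costs $CK^2R\epsilon$. In a block that starts at $j+1$, replace $W_{k-1}$ by $W_j$. By \eqref{eq:short}, this costs $CKR\epsilon^\beta+o(1)$ in total. The sum over each block can now be moved inside $W_j$. The resulting expression has norm at most
\[
CK\sum_{\rm blocks}\nu\Big|\frac1n\sum_{k\in\rm block}(h_k^R-v)\Big|\le CKR^{1-p}+o(1).
\]
Indeed, the variables inside $\nu$ are bounded, and on $\{\kappa_n=1\}$ replacing $h_k^R$ by $h_k$ changes their total by at most $C_0R^{1-p}$. After this replacement they tend to zero in probability, by the second limit in (A1).

All these errors, and the bound \eqref{eq:close}, vanish when we let $N\to\infty$, $\epsilon\to0$, $R\to\infty$ and $K\to\infty$, in this order. A diagonal choice of $K$ and $R$ as functions of $N$ proves the lemma. \qed

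\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection*{Preliminary definitions.}
Fix a regular $y$ and a compact neighbourhood $\mathcal K$ of $\cM_y$ in $\cM$ on which $\Gamma$ is invertible. Constants may depend on $y,\mu,A,c$. Let $\nu$ be $\q_{0:n}$ conditioned on $AX_n=y$. For $j\le k$ and $j<n$, set
\[
\cZ_k=\E_\q[g_k(X_k)]=\bar p*\varphi_{t_k+c(t_k-\tau)}(y),\qquad L_{j,k}(z)=\E_\q[g_k(X_k)|X_j=z].
\]
For $k=n$ these are the density and the conditional density of $AX_n$ at $y$. Note that $\cZ_k\to\bar p(y)>0$ as $t_k\to0$.

The algorithm is the particle system of Section~\ref{sec:general} for $\gamma_k=g_k\p_{0:k}/\cZ_k$. The last state lives in $\{x:Ax=y\}$. Equation \eqref{eq:hD} holds with $D_k=\p_{0:k}/\q_{0:k}$ and
\begin{equation}\label{eq:hL}
h_j=\frac{\cZ_j}{\cZ_n}\frac{L_{j,n}}{g_j}(x_j),\qquad h_j\,\nu_j(1/h_k)=\frac{\cZ_j}{\cZ_k}\frac{L_{j,k}}{g_j}(x_j).
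\end{equation}

Write $t=t_j$, $\lambda=t_k/t$ and $a=\lambda(t-t_k)+c(t_k-\tau)$. Conditioning on $X$ and using the Brownian bridge gives
\begin{equation}\label{eq:L}
L_{j,k}(z)=\frac{\int\varphi_a\big(y-\lambda Az-(1-\lambda)Ax'\big)\,\varphi_t(z-x')\,\mu(\dd x')}{\int\varphi_t(z-x')\,\mu(\dd x')},\qquad\lambda(t-\tau)\le a\le c(t-\tau).
\end{equation}
Given a base point $x\in\cM$, we use the local variables
\[
z=x+\sqrt t\,u,\qquad y=Ax+\sqrt t\,w,\qquad Q=1+|u|^2+|w|^2,
\]
so that $|y-Az|^2\le2tQ$. We also set
\[
\mathsf m_\lambda(u)=\lambda Au+(1-\lambda)AP_xu,\qquad\Sigma_\lambda=\{\lambda(1-\lambda)+c\lambda\}I+(1-\lambda)^2\Gamma(x).
\]
Then $\Gamma(x)\preceq\Sigma_\lambda\preceq cI$. We need two lemmas, which are proved after the theorem. The first replaces the manifold by its tangent space. The second is a crude bound at the two ends of the grid.

\begin{lemma}\label{lem:flat}
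For each $\eta>0$ there is $\epsilon>0$ such that, if $x\in\mathcal K$, $t\ge2\tau$ and $tQ\le\epsilon$, then for all $k\ge j$,
\[
\Big|\log\frac{t^{d_y/2}L_{j,k}(z)}{\cN\big(w;\mathsf m_\lambda(u),\Sigma_\lambda-c(\tau/t)I\big)}\Big|\le\eta Q .
\]
\end{lemma}

\begin{lemma}\label{lem:crude}
For each $\epsilon>0$ there is $C_\epsilon$ such that, for large $N$ and all $x\in\cM$, we have $\bar h_j(z)\le e^{C_\epsilon Q}$ whenever $t_j\ge\epsilon$ or $t_j\le\tau/\epsilon$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We check the assumptions of Theorem~\ref{thm:general}. The label is $\theta=X_n$, in the one-point compactification $\Theta$ of $\R^d$. We let $v$ be a positive continuous extension of $v_c$ from $\mathcal K$ to $\Theta$.

\emph{The trajectory under $\nu$.}
Keep $X$ as an auxiliary variable and write $X_n=X+\sqrt\tau\,\xi$. Under $\nu$, the law of $X$ is proportional to $\varphi_\tau(y-Ax)\mu(\dd x)$. By the coarea formula it converges weakly to $\pi^y$. The vector $A\xi$ has density $\varphi_1(b)\bar p(y-\sqrt\tau b)/\cZ_n$, which tends to $\varphi_1(b)$. The component of $\xi$ in $\ker A$ is standard Gaussian. So $\xi$ is tight.

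The increments $X_j-X_n$ are Brownian and independent of $(X,\xi)$. With a further independent standard Gaussian $\xi'$, put
\[
U_j=(X_j-X_n+\sqrt\tau\,\xi')/\sqrt{t_j}.
\]
This sequence is independent of $X$ and has the law of $(B_{t_j}/\sqrt{t_j})_j$. The local variables of $z=X_j$ at the base point $X$ are
\begin{equation}\label{eq:uw}
u_j=U_j+\sqrt{\tau/t_j}\,(\xi-\xi'),\qquad w_j=\sqrt{\tau/t_j}\,A\xi .
\end{equation}
Since $t_{\lfloor rn\rfloor}\to0$ for $r>0$, both $X_{\lfloor rn\rfloor}-X_n$ and $X_n-X$ tend to zero. This gives all of (A1) except its second limit.

We use two facts about $U$, valid for each $\alpha\in(0,1/2)$.
\begin{itemize}
\item[(i)] If $\log t_j$ ranges over an interval of length $\ell$, then $\E\max_je^{\alpha|U_j|^2}\le C_\alpha(1+\ell)$. To see this, choose $b>1$ with $\alpha b^2<1/2$ and cover the range by intervals $[t,bt]$. On each, apply Doob's $L^b$ inequality to the submartingale $e^{\alpha|B_\cdot|^2/t}$.
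\item[(ii)] Uniformly over functions with $|\psi(u)|\le Ce^{\alpha|u|^2}$, $n^{-1}\sum_{j\le rn}\psi(U_j)-r\E\psi(U_0)\to0$ in $L^1$. By truncation we may assume that $\psi$ is bounded. The maximal correlation between $U_i$ and $U_j$ is $e^{-|i-j|\Lambda/(2n)}$, so the variance is $O(1/\Lambda)$.
\end{itemize}

\emph{The ends of the grid.}
For fixed $\epsilon$, let $\partial=\{j:t_j\ge\epsilon\text{ or }t_j\le\tau/\epsilon\}$. By (M2), the corresponding values of $\log t_j$ lie in two intervals of length $O(\log\Lambda)$. By (i) and \eqref{eq:uw}, the maximum of $Q$ over $\partial$ is $O(\log\log\Lambda)$ in probability. Lemma~\ref{lem:crude} then gives, with probability tending to one,
\begin{equation}\label{eq:ends}
|\partial|\le n\Lambda^{-3/4},\qquad\max_{j\in\partial}\bar h_j\le\Lambda^{1/4}.
\end{equation}
This remains true if $\epsilon=\epsilon_N\to0$ slowly enough, which we assume from now on. For $1\le p\le2$, the indices in $\partial$ then contribute $o(1)$ to $n^{-1}\sum_j\bar h_j^p$.

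\emph{The bulk of the grid.}
Define
\[
H_{x,\lambda}(u)=\frac{\cN(0;\mathsf m_\lambda(u),\Sigma_\lambda)}{\cN(0;Au,cI)} .
\]
Uniformly over $j\notin\partial$, we have $\tau/t_j\to0$ and, by continuity of Brownian motion, $t_jQ\to0$ in probability. Combining Lemma~\ref{lem:flat} with \eqref{eq:hL} and \eqref{eq:uw}, there is $\eta_N\to0$ such that, with probability tending to one,
\begin{equation}\label{eq:bulk}
\Big|\log\frac{h_j\,\nu_j(1/h_k)}{H_{X,t_k/t_j}(U_j)}\Big|+\Big|\log\frac{h_j}{H_{X,0}(U_j)}\Big|\le\eta_N(1+|U_j|^2)\quad\text{for all }j\notin\partial,\ k\ge j .
\end{equation}
The second term comes from the case $k=n$ of the first.

Since $\Gamma\preceq\Sigma_\lambda\preceq cI$, we have $H_{x,\lambda}(u)\le C\exp\{(|Au|^2-|\mathsf m_\lambda(u)|^2)/(2c)\}$ for $x\in\mathcal K$. The nonnegative quadratic form $|u|^2-|Au|^2+|\mathsf m_\lambda(u)|^2$ is positive definite. Indeed, if it vanishes, then $u=A^Tb$ for some $b$ with $(\lambda I+(1-\lambda)\Gamma)b=0$, so $u=0$. By compactness of $\mathcal K\times[0,1]$, there is $\alpha_0\in(0,1/2)$ with
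\[
H_{x,\lambda}(u)\le Ce^{\alpha_0|u|^2}.
\]
Choose $\alpha\in(\alpha_0,1/2)$ and $p\in(1,2]$ with $p\alpha<1/2$. With probability tending to one, $\bar h_j\le Ce^{\alpha|U_j|^2}$ for all $j\notin\partial$. Now (ii) and \eqref{eq:ends} give (A2), while (i) and \eqref{eq:ends} show that
\begin{equation}\label{eq:maxh}
\Lambda^{-1}\max_j\bar h_j\quad\text{is tight}.
\end{equation}
Next, apply (ii), conditionally on $X$, to $H_{X,0}(u)e^{\pm\eta(1+|u|^2)}$, and let $\eta\to0$. The indices in $\partial$ are negligible in these averages by stationarity. With \eqref{eq:ends} and \eqref{eq:bulk}, we obtain
\begin{equation}\label{eq:lln}
\frac1n\sum_{j\le rn}h_j-r\int H_{X,0}\,\varphi_1\to0 .
\end{equation}

\emph{Two Gaussian integrals.}
Let $O=P_xA^T\Gamma^{-1/2}$. Then $O^TO=I$, $AO=\Gamma^{1/2}$ and
\[
H_{x,0}(u)=c^{d_y/2}J^{-1}\exp\Big(\frac{|Au|^2}{2c}-\frac{|O^Tu|^2}2\Big).
\]
We have $(I+OO^T)^{-1}=I-OO^T/2$ and $(I+A^TA/c)^{-1}=I-A^TA/(c+1)$. Taking Schur complements shows that the two matrices below are positive definite, with
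\begin{align*}
\det(I+OO^T-A^TA/c)&=2^{d_y}\det\big(I-c^{-1}(I-\Gamma/2)\big)=c^{-d_y}\det\big(\Gamma+2(c-1)I\big),\\
\det(I+A^TA/c-OO^T)&=(1+1/c)^{d_y}\det\big(\Gamma/(c+1)\big)=c^{-d_y}J^2 .
\end{align*}
Therefore
\[
\int H_{x,0}\,\varphi_1=v_c(x),\qquad\int\varphi_1/H_{x,0}=1 .
\]
With \eqref{eq:lln}, the first identity completes (A1).

Let $j=\lfloor r'n\rfloor$ and $k=\lfloor rn\rfloor$ with $0<r'<r<1$. For large $N$, neither index is in $\partial$. As $t_k/t_j\to0$, \eqref{eq:bulk} gives $\nu_j(1/h_k)\to1$. It also shows that $1/h_k$ converges in law to $1/H_{X,0}(U)$, where $X\sim\pi^y$ and $U\sim\varphi_1$ are independent. These variables are nonnegative, and both they and their limit have mean one. They are thus uniformly integrable, and (A3) holds.

\emph{Model error.}
If $\p_{0:n}=\q_{0:n}$, (A4) is trivial and the proof is complete for every regular $y$. In general, let $\Delta=\int|\p_{0:n}-\q_{0:n}|=o(1/\Lambda)$. We have
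\[
\cZ_k\delta_k=\int g_k\,|\p_{0:k}-\q_{0:k}|,\qquad\text{hence}\quad\int\cZ_k\delta_k\,\dd y\le\Delta .
\]
Along a subsequence, therefore, $\cZ_n\delta_n\to0$ and $\Lambda n^{-1}\sum_k\cZ_k\delta_k\to0$ for almost every $y$. For regular $y$, $\cZ_k$ is bounded below over $t_k\le1$. For $t_k>1$ we have $\sup g_k\le C\cZ_k$, so $\delta_k\le C\Delta$. With \eqref{eq:maxh}, this gives the last two parts of (A4).

Under $\q_{0:n}$, $(D_k)$ is a martingale with $\E|D_n-1|=\Delta$. By Doob's inequality, $\max_k|D_k-1|\to0$ in $\q_{0:n}$-probability. Since $\q_{0:n}=\int\nu\,\cZ_n\,\dd y$, the same holds in $\nu$-probability for almost every regular $y$, along a further subsequence. So (A4) holds and Theorem~\ref{thm:general} applies. This argument can be started from any subsequence. The limit is carried by $\cM_y$, so weak convergence on $\Theta$ implies weak convergence on $\R^d$.
\end{proof}

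\subsubsection*{Proofs of Lemma~\ref{lem:flat} and Lemma~\ref{lem:crude}}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
It suffices to obtain the bound $C\eta Q$ for small $\eta$.

First replace $\mu$ in \eqref{eq:L} by $\rho(x)$ times Lebesgue measure on the affine tangent space at $x$, and write $x'=x+\sqrt t\,\zeta$. We call the two resulting integrals flat. The denominator induces the law $\cN(P_xu,P_x)$ on $\zeta$. The flat ratio is therefore $t^{-d_y/2}\cN(w;\mathsf m_\lambda(u),\Sigma)$, where
\[
\Sigma=(a/t)I+(1-\lambda)^2\Gamma=\Sigma_\lambda-c(\tau/t)I .
\]
Since $a/t+(1-\lambda)^2\ge1-\tau/t\ge1/2$, we have $\Gamma/2\preceq\Sigma\preceq cI$. So, for $t\le1$, both flat integrals are at least $e^{-CQ}$. By Gaussian conditioning, each flat integrand is proportional to a Gaussian density in $\zeta$, with covariance at most $I$ and mean of norm at most $C\sqrt Q$.

Now consider the map
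\[
x'\mapsto\big\{P_x+P_xA^T\Gamma^{-1}A(I-P_x)\big\}(x'-x)
\]
from $\cM$ to the tangent space at $x$. Its differential at $x$ is the identity, and its composition with $A$ is $x'\mapsto A(x'-x)$. Let $\Psi$ be its local inverse. By compactness there is a radius $r_0>0$, depending on $\eta$ but not on $x\in\mathcal K$, such that on the tangent ball $|b|\le r_0$,
\[
A\Psi(b)=Ax+Ab,\qquad|\Psi(b)-x-b|\le\eta|b| .
\]
We may also require that the density of $\mu$ in this chart is within a factor $e^{\pm\eta}$ of $\rho(x)$, and that the chart covers all points of $\cM$ within $r_0/2$ of $x$.

In this chart, with $b=\sqrt t\,\zeta$, the factor $\varphi_a$ in \eqref{eq:L} is exactly the flat one. The other factors differ from the flat ones by at most $e^{\pm C\eta(Q+|\zeta|^2)}$. Under either of the two Gaussian laws above, we have $\E e^{C\eta|\zeta|^2}\le e^{C'\eta Q}$, $\E|\zeta|^2\le CQ$ and $\mathbb P(\sqrt t|\zeta|>r_0)\le CtQ/r_0^2$. Using Jensen's inequality for the lower bound, each integral over the chart is within a factor $e^{\pm C\eta Q}$ of the flat integral, once $\epsilon$ is small.

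Outside the chart, $|z-x'|\ge r_0/4$ for small $\epsilon$, so $\varphi_t(z-x')\le t^{-d/2}e^{-r_0^2/(32t)}$. Moreover,
\[
\int\varphi_a\big(y-\lambda Az-(1-\lambda)Ax'\big)\,\mu(\dd x')\le Ct^{-d_y/2}.
\]
For $\lambda\ge1/2$ this follows from $a\ge t/4$. For $\lambda<1/2$, the integral is $(1-\lambda)^{-d_y}$ times a Gaussian smoothing of $\bar p$, evaluated within $\sqrt{2tQ}$ of $y$. Such smoothings are uniformly bounded, because $\bar p$ is integrable and bounded near $y$. The outside part of either integral, divided by the flat integral, is thus at most $Ct^{-d}e^{CQ-r_0^2/(32t)}$. This is less than $\eta$ when $tQ\le\epsilon$ and $\epsilon$ is small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crude}]
Since $\bar h_n=1$, let $j<n$. We bound the second expression in \eqref{eq:hL}, with constants that may depend on $\epsilon$. Write $q_t=\mu*\varphi_t$.

Suppose $t\ge\epsilon$. For large $N$, $\cZ_j/g_j(z)\le\sup g_j/g_j(z)\le e^{2Q}$. If $t_k>t/2$, then $L_{j,k}\le\sup g_k\le C\cZ_k$ by compactness of $\cM$. If $t_k\le t/2$, Bayes' formula gives
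\[
L_{j,k}(z)=\frac{\int g_k(x')\,q_{t_k}(x')\,\varphi_{t-t_k}(z-x')\,\dd x'}{q_t(z)}\le\frac{\cZ_k\,(\pi t)^{-d/2}}{q_t(z)} .
\]
We conclude with $q_t(z)\ge(2\pi t)^{-d/2}\exp(-|u|^2-\operatorname{diam}(\cM)^2/\epsilon)$.

Suppose $t\le\tau/\epsilon$. Then $\cZ_j/\cZ_k\to1$ and $\lambda\ge\epsilon$. By the bounds on $a$ in \eqref{eq:L}, $\varphi_a\le C\varphi_{c(t-\tau)}$. The argument of $\varphi_a$ in \eqref{eq:L} is $(y-Az)+(1-\lambda)A(z-x')$, and $1-\lambda\le(t-\tau)/t$. The ratio of this factor to $g_j(z)$ is therefore at most
\[
C\exp\big(|y-Az|\,|z-x'|/t\big)\le C\exp\big(2Q+|z-x'|^2/(4t)\big).
\]
So $L_{j,k}(z)/g_j(z)\le Ce^{2Q}q_{2t}(z)/q_t(z)$. Balls of radius $b\le1$ centred on $\cM$ have $\mu$-measure of order $b^m$. Hence $q_{2t}(z)\le Ct^{(m-d)/2}$ and $q_t(z)\ge C^{-1}t^{(m-d)/2}e^{-|u|^2}$, which completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

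The process $F$ stays supported in the support of $\pi$. So $T_s$ is a stopping time with $sv_-\le T_s\le s\max v$, and optional stopping gives $\E F_{T_s}=\pi_\infty$.

From any number of initial blocks, Kingman's coalescent has more than one block at time $a$ with probability at most $3e^{-a}$ \cite{kingman}. By duality, any number of independent draws from $F_a$ all coincide with probability at least $1-3e^{-a}$. Letting this number grow, $F_a$ is a Dirac mass with at least that probability. Dirac masses are absorbing, so $F_{T_s}$ is a Dirac mass with probability at least $1-3e^{-sv_-}$. On this event $\Pi_s=F_{T_s}$, which proves the first two claims.

If $s=0$ or $v$ is constant on the support of $\pi$, then $\E\Pi_s=\pi$. Otherwise, $F_{T_s}(v)$ has variance $\E\int_0^{T_s}\{F_a(v^2)-F_a(v)^2\}\dd a$, which is positive by continuity at $a=0$. The strict form of Jensen's inequality gives
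\[
\E\Pi_s(1/v)=\E\big[1/F_{T_s}(v)\big]>1/\pi_\infty(v)=\pi(1/v).
\]
Hence $\E\Pi_s\ne\pi$. \qed

\end{document}
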